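# The Index Distribution of Wigner Matrices: Universality and Crystallization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a real symmetric $N\times N$ matrix with independent entries has at least $cN$ positive eigenvalues, on the scale $e^{-N^2}$. The off-diagonal entries have an even density $p=e^{-V}$. If $0\le V''-1\le\epsilon e^{|x|}$ with $\epsilon$ small, we compute the rate exactly. The result covers all $1/2\le c\le1$ when the diagonal has Gaussian tails of variance between 1 and 2. For a lighter-than-Gaussian diagonal it covers $1-c>C\epsilon$, and the rate is a universal function $\Phi_0(c)$ given by complete elliptic integrals. This universality breaks down in the tail. Keep the light diagonal, and let $V$ be any $C^2$ potential with $V(\sqrt t)$ convex and $V''$ of at most exponential growth. Then the upper and lower rates are both $\Phi_0(c)-\frac12\ln(\sqrt{2\pi e}\,\max_x xp(x))+o(1)$ as $c\to1$, which is below $\Phi_0$ unless $p$ is Gaussian. The gain is produced by matrices that crystallize around Gram matrices of mutually unbiased bases. For $p\propto e^{-x^2/2-gx^4}$ with $g$ small, universality holds for $1-c\ge Cg$ and fails for $1-c\le g/C$.

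---

Gaussian ensembles are useful because their typical spectral properties are shared by a much larger class of random matrices [1]. Much less is known about which of their rare events are shared in the same way. The difficulty is greatest for events that displace a finite fraction of the spectrum. For Gaussian matrices these are described by a Coulomb gas, but that description is lost once rotational invariance is broken.

A basic example comes from random landscapes. The number $N_+$ of positive eigenvalues of the Hessian at a stationary point, called the index, counts the stable directions. The Hessian is often modelled by a matrix of the Gaussian orthogonal ensemble (GOE), although there is usually no reason for its entries to be Gaussian.

For the GOE, Cavagna, Garrahan and Giardina studied the typical fluctuations of $N_+$ [2], and Dean and Majumdar found the probability that $N_+=N$ [3]. Majumdar, Nadal, Scardicchio and Vivo connected these regimes [4]. They obtained $\mathbb P(N_+=cN)\approx e^{-\beta N^2\Phi(c)}$ for the Gaussian ensembles, with an explicit $\Phi$, and asked how much of the picture survives for other ensembles. The rigorous basis of their formula is the theorem of Ben Arous and Guionnet [5]. Later work on invariant ensembles treats a shifted threshold [6], the exact variance [7], fine asymptotics of the generating function [8], and a representation of $N_+$ as a sum of independent Bernoulli variables [9].

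For Wigner matrices, the counting function satisfies a central limit theorem [10] and, under moment matching, moderate deviation estimates [11]. Large deviation principles for the spectral measure are known for stretched exponential entries [12] and for sparse matrices [13], at speeds below $N^2$. The dense sub-Gaussian problem is studied at a formal level in [14]. We know of no published evaluation of the index rate at speed $N^2$ for non-Gaussian entries.

Here we extend the $\beta=1$ formula of [4] to Wigner matrices. We find a universal phase and, in the tail, a crystalline one. We now state the results.

Let $X$ be real symmetric with independent entries on and above the diagonal. The $M=N(N-1)/2$ entries $X_e$, $e=\{i<j\}$, have a common even density $p=e^{-V}$. The diagonal entries have a common law with

$$\lim_{x\to\infty}x^{-2}\ln\mathbb P(\pm X_{ii}>x)=-\frac1{2d},\qquad 0\le d\le2. \tag{1}$$

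The case $d=0$ means that the limit is $-\infty$, and includes zero and bounded diagonals. The GOE has $V''=1$ and $d=2$. Replacing $X$ by $-X$, we may assume $c\ge1/2$. We write $\alpha=1-c$.

For a probability measure $\mu$, let $m$, $m_2$ and $s=m_2-m^2$ be its mean, second moment and variance. Put

$$\Sigma(\mu)=\iint\ln|x-y|\,d\mu\,d\mu,\qquad I(\mu)=\frac{m_2}4-\frac{\Sigma(\mu)}2-\frac38,$$

$$\Theta(c,r)=\inf\{I(\mu):\ m=0,\ m_2=1,\ \mu(-r,\infty)=c\}.$$

Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and $K',E'$ those of modulus $k'=\sqrt{1-k^2}$. Define $\Phi_0(1/2)=0$ and, on $(1/2,1)$,

$$c=\frac12+\frac{2k'}{\pi k^2}(K-E),\qquad \Phi_0(c)=\frac{k'^2}{k^2}\left[\frac{4E'(K-E)}{\pi k^2}-1\right]. \tag{2}$$

The standard expansions of $K$ and $E$ give

$$\Phi_0(c)\sim-\frac{\pi^2}2\frac{(c-1/2)^2}{\ln(c-1/2)}\quad(c\to\tfrac12),\qquad \Phi_0(c)=\frac14\ln\frac1\alpha+\frac18+o(1)\quad(c\to1).$$

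Thus $\Phi_0$ has the logarithmic singularity found in [4], but unlike $\Phi$ it diverges at $c=1$.

**Theorem 1 (exact rate).** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $1/2\le c\le1$ and $\theta=\max(d,1-c)>0$. Suppose that $V$ is $C^2$ and*

$$0\le V''(x)-1\le\epsilon_0\,\theta\,e^{|x|}. \tag{3}$$

*If $n_+/N\to c$, then $-N^{-2}\ln\mathbb P(N_+=n_+)$ and $-N^{-2}\ln\mathbb P(N_+\ge n_+)$ have the same limit. It equals $\Phi_0(c)$ if $d=0$. If $d>0$, it equals*

$$\inf_{r\in\mathbb R}\Big\{\Theta(c,r)-\frac12\ln\int e^{-r^2x^2/d}\,p(x)\,dx\Big\}. \tag{4}$$

For the GOE, (4) is the function $\Phi$ of [4].

When $d=0$, condition (3) becomes more demanding as $c\to1$. The next theorem shows that some such restriction is necessary, and it does not require $p$ to be close to a Gaussian. Let $\Phi^-(c)$ and $\Phi^+(c)$ be the lower and upper limits of $-N^{-2}\ln\mathbb P(N_+\ge cN)$.

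**Theorem 2 (crystallization).** *Let $d=0$. Suppose that $V$ is $C^2$, that $|V''(x)|\le Ce^{C|x|}$ for some $C$, and that $t\mapsto V(\sqrt t)$ is convex. Let $\sigma>0$ maximize $xp(x)$, and put $\chi_p=\ln(\sqrt{2\pi e}\,\sigma p(\sigma))$. Then $\chi_p>0$ unless $p$ is Gaussian. For all small $\alpha=1-c>0$,*

$$\Phi_0(c)-\frac{\chi_p}2\le\Phi^-(c)\le\Phi^+(c)\le\Phi_0(c)-\frac{\chi_p}2+\frac\alpha2\ln\frac1\alpha+C_p\,\alpha. \tag{5}$$

*Suppose also that $V(\sqrt t)$ is strictly convex, and fix $\eta>0$. Conditionally on $N_+\ge cN$, with probability tending to one as $N\to\infty$, all but a fraction $C_{p,\eta}\,\alpha\ln(1/\alpha)$ of the entries $X_e$ lie within $\eta$ of $\pm\sigma$.*

The theorem applies to $p\propto e^{-|x|^q}$ for every $q>2$, and to the sum of a random sign and an independent Gaussian of any variance. Together, the two theorems locate the end of the universal phase up to a constant factor.

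**Corollary 3 (phase transition).** *There are absolute constants $g_0,C>0$ such that the following holds for $p\propto e^{-x^2/2-gx^4}$, $0<g\le g_0$ and $d=0$:*

$$\Phi^\pm(c)=\Phi_0(c)\ \text{ if }\ 1-c\ge Cg,\qquad \Phi^\pm(c)\le\Phi_0(c)-\frac g2\ \text{ if }\ 0<1-c\le\frac gC.$$

*In particular, neither $\Phi^-$ nor $\Phi^+$ is analytic on $(1/2,1)$.*

This includes the matrix whose entries on and above the diagonal all have density $p$.

Several ingredients come from earlier work. Curvature estimates for integrals over the orthogonal group appear in [15], and a reduction of the Wigner problem to such an integral appears in [14]. Our cavity argument uses the idea behind second order Poincaré inequalities [16]. Our norm estimate splits vectors into sparse and flat parts, in the spirit of [17]. The competition between a phase blind to the single-site law and arithmetic crystalline states has a precedent in the spin models of [18]. The bases that form our crystal are those of Wocjan and Beth [19].

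We begin with the Gaussian reference measure. Let $\mathbb G$ be the GOE law, with density proportional to $e^{-\operatorname{Tr}X^2/4}$. Under $\mathbb G$ we have $X=\sqrt N\,ODO^T$, where $O$ is Haar distributed on $SO(N)$ and independent of the diagonal matrix $D$. The entries of $D$ have density

$$\exp\Big(\tfrac38N^2+o(N^2)\Big)\prod_{i<j}|\lambda_i-\lambda_j|\,\prod_ie^{-N\lambda_i^2/4}, \tag{6}$$

where the first factor is the normalizing constant. We identify $D$ with its empirical measure. By [5], this measure satisfies a large deviation principle in the weak topology, at speed $N^2$, with the convex good rate function $I$. At fixed mean and variance, $I$ is minimized by the semicircle law. Also $\Sigma(\mu-\mu')\le0$ whenever $I(\mu)$ and $I(\mu')$ are finite.

We write $\gamma_s$ for the centered Gaussian law of variance $s$, and also for its density. Relative entropy is denoted by $H(\cdot|\cdot)$, the operator norm by $\|\cdot\|$, and Schatten norms by $\|\cdot\|_q$.

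Our first task is the Coulomb gas problem at zero mean. Its solution belongs to the two-support family of [4, 6], and an extra symmetry makes the integrals complete.

**Lemma 4.** *For $1/2\le c<1$ we have $\Theta(c,0)=\Phi_0(c)$. The function $\Phi_0$ is analytic on $(1/2,1)$. For small $\alpha$, we have $\Phi_0'(c)\le C/\alpha$, and the positive and negative parts of the minimizer are each supported on an interval of length at most $C\sqrt\alpha$.*

*Proof.* The case $c=1/2$ is the semicircle law. For $h>0$ put $\ell=\sqrt{4+h^2}$, $k=2/\ell$ and $y=x+h$, so that $k'=h/\ell$. Consider

$$G(x)=\frac12\left[y+h-\sqrt{\frac{(y+h)(y^2-\ell^2)}{y-h}}\right]=\frac1x+\frac1{x^3}+O(x^{-4}).$$

This is the Stieltjes transform of a probability measure $\mu_h$ with mean 0 and variance 1. Its density is $\frac1{2\pi}\sqrt{(y+h)(\ell^2-y^2)/(y-h)}$ on $h<|y|<\ell$. Subtracting the values of the density at $y$ and $-y$ gives

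$$b_h:=\mu_h(0,\infty)-\frac12=\frac h{2\pi}\int_h^\ell\sqrt{\frac{\ell^2-y^2}{y^2-h^2}}\,dy=\frac{h\ell}{2\pi}(K-E).$$

The potential $U(x)=x^2/4+hx-\int\ln|x-x'|\,d\mu_h(x')$ has derivative $(y+h)/2-\operatorname{Re}G$. This vanishes on the support, is negative to its left, and is positive in the gap and to its right. So on each half-line $U$ is minimal on the support. The two minimal values differ by

$$A_h=h\int_0^h\sqrt{\frac{\ell^2-y^2}{h^2-y^2}}\,dy=h\ell E'.$$

For every $\mu$ with mean zero and finite $I(\mu)$, it follows that

$$I(\mu)-I(\mu_h)=\int U\,d(\mu-\mu_h)-\tfrac12\Sigma(\mu-\mu_h)\ge A_h\big(\mu(0,\infty)-\tfrac12-b_h\big). \tag{7}$$

Hence $\mu_h$ is the minimizer for $c=1/2+b_h$.

Let a dot denote $d/dh$. Applying (7) in both directions gives $\frac d{dh}I(\mu_h)=A_h\dot b_h$. Applying it to the semicircle law gives $I(\mu_h)\to0$ as $h\to0$. Differentiation of the elliptic integrals gives

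$$\dot b_h=\frac\ell{2\pi}\big[(1+k'^2)K-2E\big]>0,\qquad \dot A_h=\ell\,(2E'-k^2K').$$

Legendre's relation $EK'+E'K-KK'=\pi/2$ then yields $A_h\dot b_h-\dot A_hb_h=-h$. Therefore $I(\mu_h)=A_hb_h/2-h^2/4$, which is (2).

Analyticity follows from $\dot b_h>0$. As $h\to\infty$ we have $\alpha\sim1/(4h^2)$ and $A_h\sim h^2$, and both intervals have length $\ell-h\le2/h$. ∎

We next integrate out the eigenvectors. For an even function $W$, put

$$F(X)=\sum_eW(X_e),\qquad Z(D)=\int e^{F(\sqrt NODO^T)}\,dO,$$

$$\psi(s)=\sup\Big\{\int W\,d\nu-H(\nu|\gamma_s):\int x^2\,d\nu=s\Big\},\qquad\psi(0)=W(0).$$

If $W$ is concave, rescaling $\nu$ shows that $\psi$ is nonincreasing. Given $R\ge3$, call a measure *moderate* if it is supported in $[-R,R]$ and has $m_2\le7$. Let $\mu^R$ be the image of $\mu$ under clipping to $[-R,R]$, and set

$$\mathcal U(\mu)=\tfrac12\psi(s(\mu^R))+\int(|x|-R)_+\,d\mu.$$

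**Proposition 5.** *There is an absolute constant $\epsilon_1>0$ such that the following holds. Let $W$ be even and $C^2$, with $-\epsilon e^{|x|}\le W''\le0$ and $\epsilon R^2\le\epsilon_1$.*

*(a) Uniformly over moderate $D$, we have $N^{-2}\ln Z(D)=\frac12\psi(s(D))+o(1)$. This remains true if the integral is restricted to $\max_i|X_{ii}-m(D)\sqrt N|\le N^{1/4}$.*

*(b) Uniformly over $D$ with $m_2(D)\le7$, we have $N^{-2}\ln Z(D)\le\mathcal U(D)+o(1)$.*

*(c) The function $\psi$ is continuous on $[0,7]$. On $\{m_2\le7\}$, the functional $\mathcal U$ is 1-Lipschitz for the Wasserstein distance of order one.*

*Proof.* Until Step 5 we assume that $W$ is smooth with $W''$ and $W'''$ bounded. The matrix $D$ is moderate, $X=\sqrt NODO^T$, and $N$ is large. Constants $C$ are absolute, while constants $C_*$ may depend on $R$ and $W$.

*Step 1: regularization.* Let $\kappa=1/(120R)$, and define

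$$\hat F(X)=\sup_L\{F(X+L)-\kappa\sqrt N\|L\|_1\},$$

the supremum being over symmetric $L$. Then $\hat F\ge F$. The function $\hat F$ is concave and $\kappa\sqrt N$-Lipschitz for $\|\cdot\|_1$. As a supremum of translates of $F$, it inherits the lower bound on the Hessian of $F$, so its Hessian is bounded by $C_*$.

Let $W'(X)$ be the matrix with zero diagonal and off-diagonal entries $W'(X_e)$. By concavity, $\hat F(X)=F(X)$ whenever $\|W'(X)\|\le2\kappa\sqrt N$.

Convolve $\hat F$ in each entry with a smooth even probability kernel of width $N^{-2}$, and call the result $\tilde F$. It keeps the concavity, Lipschitz and Hessian bounds. Its third derivative is at most $N^{C_*}$, and $\tilde F-\hat F=o(1)$ uniformly. Put

$$\mathcal G=\{\|W'(X)\|\le\kappa\sqrt N\}.$$

Within Hilbert–Schmidt distance $3N^{1/4}$ of $\mathcal G$, we have $\tilde F=\sum_e\tilde W(X_e)$, where $\tilde W$ is the mollification of $W$.

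Let $e_0=\{1,2\}$ and $x=X_{e_0}$. Let $F^0(X)$ be the value of $\tilde F$ after the entries $X_{12},X_{21}$ are set to zero. This function is concave and $3\kappa\sqrt N$-Lipschitz for $\|\cdot\|_1$. Define probability measures on $SO(N)$ by

$$\pi\propto e^{\tilde F}dO,\qquad\pi^0\propto e^{F^0}dO.$$

Conjugation of $X$ by a signed permutation is induced by an isometry of $SO(N)$. All such conjugations preserve $\pi$, and sign changes preserve $\pi^0$.

For antisymmetric $A$, let $\partial_Af(O)=\frac d{dt}f(e^{tA/\sqrt N}O)|_{t=0}$. Give $SO(N)$ the metric in which $\partial_A$ has length $\|A\|_2$. Its Ricci curvature is $(N-2)/(4N)\ge1/5$. Since $\partial_AX=[A,X]/\sqrt N$, for unit $A,A',A''$ we have

$$\|\partial_AX\|_2\le2R,\qquad\|\partial_A\partial_{A'}X\|_1\le\frac{4R}{\sqrt N},\qquad\|\partial_A\partial_{A'}\partial_{A''}X\|_1\le\frac{8R}N. \tag{8}$$

By concavity, both $\partial_A^2\tilde F$ and $\partial_A^2F^0$ are at most $12\kappa R=1/10$. The Bakry–Émery criterion [20] gives, for $\pi$ and $\pi^0$, a spectral gap of at least $1/10$ and a logarithmic Sobolev inequality with an absolute constant. By [21], the latter implies

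$$\|f-\mathbb Ef\|_{L^n}\le C\sqrt n\,\big\||\nabla f|\big\|_{L^n},\qquad n\ge2. \tag{9}$$

In particular, every entry of $X$ is sub-Gaussian about its mean with constant $CR$. The off-diagonal means vanish by sign symmetry.

*Step 2: the set $\mathcal G$ is typical.* We work under $\pi$. Put $r_i^2=N^{-1}\sum_jX_{ij}^2$. Then $\mathbb Er_i^2\le7$, $|\nabla r_i|\le2R/\sqrt N$ and $|\nabla X_{ij}|\le r_i+r_j$. Two applications of (9) give $\|X_e\|_{L^n}\le C\sqrt n(1+R\sqrt{n/N})$. Hence, for each fixed $j\ge0$ and large $N$,

$$q_j:=\|(|X_e|-j+1)_+\|_{L^2}\le Ce^{-j^2/C}.$$

Cut $W''$ into the shells $j\le|x|<j+1$. Since $W''$ is bounded, all sufficiently distant shells can be merged into one. We obtain a finite sum $W'=\sum_j\epsilon e^{j+1}\phi_j$, where $\phi_j$ is odd, 1-Lipschitz and zero on $[-j,j]$.

Fix $j$, and put $Y=\phi_j(X)$, with zero diagonal, and $\omega=e^{-8j}$. Split a unit vector as $u=u'+u''$, where $u'$ keeps the coordinates with $u_i^2>1/(\omega N)$. Then $u'$ has at most $\omega N$ nonzero coordinates, and

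$$|u^TYu|\le2|Yu'|+|u''^TYu''|.$$

For a fixed unit vector $v$, sign symmetry gives $\mathbb E|Yv|^2\le Nq_j^2$. The function $|Yv|$ is $2R$-Lipschitz. The unit vectors with at most $\omega N$ nonzero coordinates have a $1/2$-net, chosen support by support, of size $e^{C\sqrt\omega N}$. Therefore

$$\mathbb E\sup|Yu'|\le C\sqrt N\,(q_j+R\omega^{1/4}).$$

The flat term is at most the maximum of $f=v^TYv'/(\omega N)$ over $v,v'\in\{\pm1\}^N$. Each such $f$ is centered and satisfies

$$|\nabla f|\le\frac{CR\,\zeta}{\omega N},\qquad\zeta^2=\sum_e(|X_e|-j+1)_+^2.$$

The function $\zeta$ is $2R$-Lipschitz, so $\|\zeta\|_{L^N}\le Nq_j+CR\sqrt N$. Use (9) with $n=N$. The maximum of these $4^N$ variables then has expectation at most $CR\sqrt N(q_j+o(1))/\omega$.

Together these bounds give $\mathbb E\|Y\|\le CRe^{-2j}\sqrt N$. Summing over $j$,

$$\mathbb E\|W'(X)\|\le C\epsilon R\sqrt N\le\kappa\sqrt N/2,$$

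provided $\epsilon_1$ is small. Since $\|W'(X)\|$ is $C_*$-Lipschitz, $\pi(\mathcal G^c)\le e^{-N/C_*}$. Consequently

$$\int e^{\hat F}dO=(1+o(1))\,Z(D). \tag{10}$$

Moreover, the true Gibbs measure $e^FdO/Z(D)$ is at most $(1+o(1))\pi$, and is within $o(1)$ of $\pi$ in total variation.

The event $|x|\le N^{1/4}$ has probability at least $1-e^{-\sqrt N/C_*}$ under both $\pi$ and $\pi^0$. On it, $|\tilde F-F^0|\le N^{3/4}$. Thus $\mathcal G'=\mathcal G\cap\{|x|\le N^{1/4}\}$ has probability at least $1-e^{-\sqrt N/C_*}$ under both measures. Near $\mathcal G'$, we have $F^0=\sum_{e\ne e_0}\tilde W(X_e)+\text{const}$.

*Step 3: under $\pi^0$, every limit law of $x$ is a centered Gaussian, possibly degenerate.* Take an orthonormal frame $(\partial_a)$ of the vector fields above. Let

$$\mathcal L=\sum_a\big(\partial_a^2+(\partial_aF^0)\,\partial_a\big),\qquad P_t=e^{t\mathcal L}.$$

The Laplacian commutes with each $\partial_a$, and the structure constants of the frame are totally antisymmetric. These two facts give

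$$\nabla\mathcal Lf=\mathcal L\nabla f+B\nabla f,\qquad B_{ab}=\partial_b\partial_aF^0.$$

By (8), $\|B\|\le C_*$ everywhere.

Put $u_t=P_tx$, $g=\nabla u_t$ and $T_{ab}=\partial_bg_a$. We restrict $t$ to a fixed bounded interval, on which $C_*$ may now also depend. From $\partial_tg=\mathcal Lg+Bg$ we get $|g|\le C_*$ everywhere. A second differentiation gives

$$\partial_tT=\mathcal LT+BT+TB^T+S,\qquad S_{ab}=\sum_lg_l\,\partial_b\partial_l\partial_aF^0. \tag{11}$$

Let $\mathsf J_{ea}=\partial_aX_e$, so that $\|\mathsf J\|\le2R$, and let $v=\mathsf Jg$. On $\mathcal G'$, the chain rule and (8) show that

$$S=\mathsf J^T\operatorname{diag}\big(\mathbf 1_{e\ne e_0}\tilde W'''(X_e)\,v_e\big)\,\mathsf J+S',\qquad\|S'\|\le C_*N^{-1/2}.$$

These matrices have dimension $M\le N^2$. Therefore, on $\mathcal G'$,

$$\|S\|_6^6\le C_*\sum_{e\ne e_0}v_e^6+\frac{C_*}N. \tag{12}$$

Outside $\mathcal G'$ we have $\|S\|_6\le N^{C_*}$, which contributes negligibly to expectations.

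By (8), $\nabla v_e$ is row $e$ of $\mathsf JT$ plus a vector of length at most $C_*N^{-1/2}$. The sum of the sixth powers of the row lengths of a matrix is at most the sixth power of its Schatten 6-norm. So (9) gives

$$\sum_e\mathbb E|v_e-\mathbb Ev_e|^6\le C_*\,\mathbb E\|T\|_6^6+\frac{C_*}N. \tag{13}$$

If $e\ne e_0$, choose $i\in e\setminus\{1,2\}$. Changing the sign of row and column $i$ fixes $u_t$ and reverses $X_e$. Hence $\mathbb Ev_e=\mathbb E[\nabla X_e\cdot\nabla u_t]=0$.

Let $y(t)=(\mathbb E\|T\|_6^6)^{1/6}$. By (8), $y(0)\le C_*N^{-1/6}$. By Jensen's inequality, $P_t$ is a contraction for this norm. Duhamel's formula for (11), together with (12) and (13), gives

$$y(t)\le C_*N^{-1/6}+C_*\int_0^ty(t')\,dt'.$$

Thus $y(t)\le C_*N^{-1/6}$. By (13), the variance of $v_{e_0}$ tends to zero, uniformly on the time interval.

For a bounded smooth $f$ with bounded derivative, integration by parts now gives

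$$\mathbb E[(x-u_t)f(x)]=\int_0^t\mathbb E[f'(x)\,v_{e_0}]\,dt'=\mathbb Ef'(x)\;\mathbb E[x(x-u_t)]+o(1).$$

The spectral gap gives $\|u_t\|_{L^2}\le CRe^{-t/10}$. Let $N\to\infty$ and then $t\to\infty$. We find $\mathbb E[xf(x)]-\mathbb Ex^2\,\mathbb Ef'(x)\to0$. Taking $f(x)=e^{i\xi x}$ proves the claim.

*Step 4: interpolation.* Suppose that $s(D)\to s$ along a subsequence. Under $\pi$, each $X_{ii}$ has mean $m(D)\sqrt N$ and bounded variance. The trace of $X^2$ is fixed, so $\mathbb E_\pi x^2\to s$.

On $\mathcal G'$, the measure $\pi$ is $\pi^0$ reweighted by $e^{\tilde W(x)}$. By Step 3, every limit law of $x$ under $\pi$ is either $\delta_0$ or proportional to $e^{W(x)-bx^2}dx$ for some $b>0$. The second moment of the latter is strictly decreasing in $b$. So the limit law is determined by $s$, and we call it $\nu_W$.

For any other $\nu$ with second moment $s>0$, the expression defining $\psi(s)$ equals a constant minus $H(\nu|\nu_W)$. Hence $\nu_W$ is the maximizer.

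Apply this to $tW$ for $0\le t\le1$. The convex function $M^{-1}\ln\int e^{tF}dO$ has derivative converging to $\int W\,d\nu_{tW}$. This limit is a subgradient of the convex function $t\mapsto\psi_{tW}(s)$, which vanishes at $t=0$. Integrating in $t$ gives $M^{-1}\ln Z(D)\to\psi(s)$.

Since the subsequence was arbitrary, $\psi$ is continuous on $[0,7]$ and the convergence is uniform. The restriction on the diagonal in (a) has $\pi$-probability tending to one. This proves (a).

Part (b) follows from $F\le\hat F$, the Lipschitz bound on $\hat F$, and (10) applied to $D^R$. The same Lipschitz bound, with (10) and (a), shows that $\frac12\psi(s(\mu))$ is 1-Lipschitz on moderate measures. Part (c) follows, because $|x-x'|$ is the sum of the distances between the clipped parts and between the excess parts of $x$ and $x'$.

*Step 5: general $W$.* Replace $W''$ by $\max(W'',-n)$, keeping $W(0)$ and $W'(0)=0$, and mollify at scale $1/n$. The resulting $W_n$ satisfies the extra assumptions, with $3\epsilon$ in place of $\epsilon$. We decrease $\epsilon_1$ accordingly. Also $W\le W_n+1/n$, $W_n\to W$ locally uniformly, and $|W_n|\le C_*e^{|x|}$ uniformly in $n$.

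The sub-Gaussian constant $CR$ does not depend on $n$. So the mean of $|W-W_n|(X_e)$, under the measure $\pi$ built from $W_n$, is at most some $\delta_n\to0$. The same holds under the limit laws $\nu_{W_n}$. It follows that $\psi_{W_n}\to\psi$ uniformly on $[0,7]$, which gives (c). The upper bounds in (a) and (b) follow from $W\le W_n+1/n$. The lower bound in (a) follows by restricting the integral to $|F-\sum_eW_n(X_e)|\le4\delta_nM$, an event of probability at least $3/4$. ∎

From now on $W=\ln(p/\gamma_1)$. Put $\tau=1/(2d)-1/4\ge0$, and define

$$J(\mu)=I(\mu)+\tau m^2-\tfrac12\psi(s). \tag{14}$$

When $d=0$, the middle term is $0$ if $m=0$ and $+\infty$ otherwise. Both theorems use the following three tools for lower bounds. None of them requires (3).

*Changing the diagonal.* Fix $\eta>0$, a real $m$ (zero if $d=0$), and a sequence $t_N\to0$. Let $\mathcal S$ be the set of matrices such that $X/\sqrt N$ has exactly $n_+$ positive eigenvalues, has none in $[-3\eta,3\eta]$, and satisfies $\max_i|X_{ii}/\sqrt N-m|\le t_N$. For $X\in\mathcal S$, any other diagonal within $\eta\sqrt N$ of $m\sqrt N$ gives the same index. By (1), such a diagonal has probability at least $e^{-N^2(m^2/2d+o(1))}$. Under $\mathbb G$, the diagonal condition in $\mathcal S$ has probability at most $e^{-N^2(m^2/4+o(1))}$. By independence,

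$$\mathbb P(N_+=n_+)\ge e^{-N^2(\tau m^2+o(1))}\,\mathbb E_{\mathbb G}[e^F;\mathcal S]. \tag{15}$$

*Changing the measure.* Let $\mathbb Q$ be a law with $\mathbb Q(\mathcal S')\to1$, and let $f\ge0$. If $H(\mathbb Q|\mathbb G)$ and $\mathbb E_{\mathbb Q}f$ are $O(N^2)$, then Jensen's inequality for $\mathbb Q$ conditioned on $\mathcal S'$ gives

$$\ln\mathbb E_{\mathbb G}[e^{-f};\mathcal S']\ge-\mathbb E_{\mathbb Q}f-H(\mathbb Q|\mathbb G)-o(N^2). \tag{16}$$

*Sampling the eigenvalues.* Let $\mu$ have compact support, finite $I(\mu)$ and $\mu(0,\infty)=c$. If $c<1$, move its positive and negative parts slightly apart, keeping the mean fixed. If $c=1$, translate it slightly to the right. Then convolve with a much narrower centered uniform law. Neither operation decreases $\Sigma$. We obtain a bounded density $\rho$ that vanishes near zero, with moments close to those of $\mu$ and with $I(\rho)$ at most slightly above $I(\mu)$.

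Draw $n_+$ eigenvalues independently from the normalized positive part of $\rho$, and the others from its normalized negative part. If $c=1$, draw the others uniformly from $[-2,-1]$. By (6), the relative entropy of this spectrum with respect to the GOE spectrum is at most $N^2(I(\rho)+o(1))$.

**Proof of Theorem 1.** Put $R_0=7+2\theta^{-1/2}$ and $R=R_0+4$. For small $\epsilon_0$, Proposition 5 applies. We also have $\psi(s)\ge\int W\,d\gamma_s\ge W(0)-1$ for $s\le1$.

*Upper bound.* If $d=0$, let $\tau$ be an arbitrary finite positive number for the moment. Add independent uniform variables on $[0,1]$ to the diagonal. This cannot decrease $N_+$. For every $\eta>0$, the new diagonal density is at most $C_\eta e^{-(1/4+\tau-\eta)x^2}$. Since $\sum_iX_{ii}^2\ge N^2m(D)^2$,

$$\mathbb P(N_+\ge n_+)\le C_\eta^N\,\mathbb E_{\mathbb G}\big[Z(D)\,e^{N^2(\eta m_2-\tau m^2)};\ N_+\ge n_+\big]. \tag{17}$$

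On $m_2\le6$ we use Proposition 5(b). On $m_2>6$ we use $Z(D)\le e^{MW(0)}$ and polar coordinates. Under $\mathbb G$ the radius is independent of the direction, the index depends only on the direction, and $e^{-\tau N^2m^2}$ decreases with the radius. The radial cost of $m_2>6$ is $(5-\ln6)/4>0.8$. Since $\mathcal U\ge(W(0)-1)/2$ on $m_2\le1$, for small $\eta$ the region $m_2>6$ contributes less than the bound already used on $m_2\le1$.

The set $\{m_2\le6\}$ is weakly compact, and $m$ and $\mathcal U$ are continuous on it. Varadhan's upper bound, followed by $\eta\to0$, gives

$$\limsup N^{-2}\ln\mathbb P(N_+\ge n_+)\le-\min\big\{I+\tau m^2-\mathcal U:\ m_2\le6,\ \mu[0,\infty)\ge c\big\}. \tag{18}$$

*Confinement.* Let $\mu$ attain this minimum, and put $z=2\tau m$. The measure $\mu$ has no atoms. Suppose that $h$ is Lipschitz, and that the image of $\mu$ under $x\mapsto x-th(x)$ is admissible for small $t>0$. Minimality and Proposition 5(c) give

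$$\int\Big(\frac x2+z\Big)h\,d\mu\le\int|h|\,d\mu+\frac12\iint\frac{h(x)-h(y)}{x-y}\,d\mu\,d\mu. \tag{19}$$

The choice $h=x$ gives $m_2\le(1+\sqrt2)^2<6$. Thus small variations respect the moment constraint.

If $m<0$, the choice $h=-1$ gives $|z|\le1$. If $m\ge0$ and $\mu(0,\infty)>c$, so does $h=1$.

It remains to consider $m\ge0$, $\mu(0,\infty)=c$ and $z>1$. The choice $h=x_+$ gives $z\int x_+\,d\mu\le1$. Hence $zm\le1$ and $z^2\le2\tau\le1/d$. We may also translate the negative part of $\mu$ to the left, which does not decrease $\Sigma$. This gives

$$(z-1)(1-c)\le\frac12\int x_-\,d\mu\le\frac12\int x_+\,d\mu\le\frac1{2z}.$$

In all cases, $|z|\le1+\theta^{-1/2}$.

Now take $h=\operatorname{sgn}(x)\min(|x|,T)^n$ in (19), and let $T\to\infty$. The absolute moments $a_n$ of $\mu$ satisfy

$$a_{n+1}\le2(|z|+1)\,a_n+\sum_{j=0}^{n-1}a_ja_{n-1-j}\quad(n\ge1),\qquad a_1\le\sqrt6.$$

The moments of the semicircle law of variance one centered at $b=2|z|+3$ obey the same recursion, with equality and with first coefficient $b$. They therefore dominate the $a_n$. So $\mu$ is supported in $[-R_0,R_0]$, and there $\mathcal U(\mu)=\psi(s)/2$.

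If $d=0$, let $\tau\to\infty$ and take a weak limit of the minimizers. The limit has mean zero, since $z$ stays bounded, and $I$ is lower semicontinuous.

In all cases we obtain a measure $\mu$ supported in $[-R_0,R_0]$, with $m_2\le6$ and $\mu(0,\infty)\ge c$, such that the left side of (18) is at most $-J(\mu)$. This measure minimizes $J$ among all measures with $\mu(0,\infty)\ge c$. Indeed, $\mathcal U\ge\psi(s)/2$ because clipping reduces the variance. Also, dilating a measure with $m_2>6$ down to $m_2=1$ lowers $J$.

We can arrange that $\mu(0,\infty)=c$. If $m>0$, translate $\mu$ to the left until either $m=0$ or the positive mass is $c$. If the mass still exceeds $c$, mix $\mu$ with the semicircle law of the same mean and variance, whose positive mass is at most $1/2$. Neither step increases $J$ or $m_2$. The support stays in $[-R+1,R-1]$.

*Lower bound.* Sample the eigenvalues from a density $\rho$ built from this $\mu$. With probability tending to one, $D$ is moderate and its first two moments are within $o(1)$ of those of $\rho$. By (16) with $f=0$, such spectra, with $n_+$ positive eigenvalues and a gap at zero, have GOE probability at least $e^{-N^2(I(\rho)+o(1))}$. Proposition 5(a) and (15) give

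$$\liminf N^{-2}\ln\mathbb P(N_+=n_+)\ge-J(\rho).$$

Letting $\rho$ approach $\mu$, we conclude that both limits in the theorem equal $\inf\{J(\mu):\mu(0,\infty)=c\}$. For the GOE we have $J=I$, so this is the variational problem of [4].

*Evaluation.* Let $\Lambda(s)=\inf\{H(\nu|p):\int x^2d\nu=s\}$. Then $\psi(s)=(s-1-\ln s)/2-\Lambda(s)$. Let $\tilde\mu$ be $\mu$ standardized to mean 0 and variance 1, and put $r=m/\sqrt s$. We find

$$J(\mu)=I(\tilde\mu)+\frac12\Big(\Lambda(s)+\frac{r^2s}d\Big),\qquad\mu(0,\infty)=\tilde\mu(-r,\infty).$$

By the Gibbs variational principle, the infimum of the bracket over $s$ is $-\ln\int e^{-r^2x^2/d}p(x)\,dx$. This gives (4). If $d=0$, then $r=0$ and $\inf\Lambda=0$, so Lemma 4 gives $\Phi_0(c)$. ∎

We turn to the tail. When $\alpha$ is small, the minimizer in Lemma 4 is nearly a two-level spectrum. Up to a shift of the diagonal, the matrix is then close to a multiple of a projection of rank $\alpha N$. Prescribing this projection to a fixed accuracy costs only $O(\alpha N^2)$ in entropy. So the matrix can afford an exceptional projection, whose entries sit where $p$ most exceeds the Gaussian.

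**Proof of Theorem 2.** The index is invariant under scaling, so we may take $\sigma=1$. Then $V'(1)=1$. Convexity of $V(\sqrt t)$ shows that $W=\ln(p/\gamma_1)$ is maximal at $\pm1$, where it equals $\chi_p$. Since $p$ and $\gamma_1$ both have mass one, $\chi_p>0$ unless $p=\gamma_1$. Taylor's formula gives constants $L,\lambda$ with

$$0\le\Delta(x):=\chi_p-W(x)\le L(|x|-1)^2e^{\lambda|x|}. \tag{20}$$

Compare $X$ with the matrix that has the same diagonal and Gaussian off-diagonal entries. Theorem 1 applies to that matrix for every $c<1$. Hence, for $t\ge0$,

$$\mathbb P\Big(N_+\ge cN,\ \sum_e\Delta(X_e)\ge tM\Big)\le\exp\Big[-N^2\Big(\Phi_0(c)-\frac{\chi_p}2+\frac t2+o(1)\Big)\Big]. \tag{21}$$

Taking $t=0$ proves the first inequality in (5).

For the other direction we prove the following estimate, for $\alpha$ below an absolute constant and $0<\delta\le1/6$:

$$\Phi^+(c)\le\Phi_0(c)-\frac{\chi_p}2+\alpha\ln\frac1\delta+C\alpha+C_\lambda L(\alpha+\delta^2). \tag{22}$$

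*The crystal.* Put $b=\lfloor1/\alpha\rfloor+1$ and $a=1/b$, so that $0<\alpha-a\le\alpha^2$. Let $q-1$ be a large prime congruent to 3 modulo 4. There is a Hadamard matrix of order $q$ [22]. For all large $q$ there are also $b-2$ mutually orthogonal Latin squares of order $q$ [23]. Equivalently, a set of $q^2$ points has $b$ partitions into blocks of size $q$, such that blocks from different partitions meet in exactly one point.

Following [19], place the normalized rows of the Hadamard matrix on each block. Each partition gives an orthonormal basis of $\mathbb R^{q^2}$. Vectors from different bases have inner product $\pm1/q$.

Let $N=bq^2$, and let $P$ be $a$ times the Gram matrix of these $N$ vectors. Then $P$ is a projection of rank $aN$ with diagonal entries $a$. The matrix

$$X_*=\sqrt{N/a}\,(a\mathbb 1-P)$$

has zero diagonal. Its off-diagonal entries are $\pm1$, except for a fraction at most $a$ that vanish.

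By the prime number theorem in arithmetic progressions, the ratios of consecutive admissible $N$ tend to one. A principal submatrix has no more nonpositive eigenvalues than the full matrix. Since $a<\alpha$, it suffices to bound $\mathbb P(N_+=(1-a)N)$ from below for admissible $N$.

*The trial law.* Sample the eigenvalues from a density $\rho$ built from the minimizer of Lemma 4 at $1-a$. Let $m_\pm$ be the means of its normalized positive and negative parts, and put $z=m_+-m_-$. Each part has width $O(\sqrt a)$, while $\rho$ has mean zero and variance $1+O(a)$. Hence $m_+=az$ and $z\sqrt a=1+O(a)$.

Write $P=UU^T$, where $U$ has $aN$ orthonormal columns. Let $G$ be an $N\times aN$ matrix of independent centered Gaussians of variance $1/N$, conditioned on $\|G\|\le3$. This event is convex and has probability tending to one. Let $P'$ be the projection onto the column space of $Y=U+\delta G$.

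Take the range of $P'$ as the negative eigenspace, and choose the eigenvectors uniformly inside it and inside its complement. Call the resulting law of $X$ $\mathbb Q$.

Under $\mathbb G$, the negative eigenspace is uniformly distributed given the spectrum. So is the column space of a centered Gaussian matrix with entries of variance $1/N$. The relative entropy of $Y$ with respect to that matrix is $aN^2(\ln(1/\delta)+\delta^2/2+o(1))$. Relative entropy decreases under maps, so

$$H(\mathbb Q|\mathbb G)\le N^2\big(I(\rho)+a\ln(1/\delta)+a+o(1)\big). \tag{23}$$

*The entries under $\mathbb Q$.* We have

$$X/\sqrt N=z(a\mathbb 1-P')+E_-+E_+,$$

where $E_\pm$ are centered, act on the two eigenspaces, and have norm $O(\sqrt a)$.

The pseudoinverse $Y^+$ has norm at most 2, so $\|(\mathbb 1-P)P'\|\le6\delta$. The law of $P'$ is invariant under conjugation by orthogonal matrices commuting with $P$. Therefore the traceless matrix $a\mathbb 1-\mathbb EP'$ equals $(1+O(\delta^2))(a\mathbb 1-P)$. It follows that

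$$\mathbb EX=(1+O(a+\delta^2))\,X_*, \tag{24}$$

with a scalar prefactor.

The conditioned Gaussian law satisfies the Bakry–Émery criterion. So (9) holds for functions of $G$, with $\sqrt{n/N}$ in place of $\sqrt n$. Let $w_i=|P'e_i|\le2|Y^Te_i|$, where $e_i$ is the $i$-th coordinate vector. Then

$$\|w_i\|_{L^n}\le C\big(\sqrt a+\sqrt{n/N}\big).$$

The differential $dP'$ is $(\mathbb 1-P')\,dY\,Y^+$ plus its transpose. Hence $|\nabla_GP'_{ij}|\le2\delta(w_i+w_j)$, and the fluctuation of $z\sqrt NP'_{ij}$ has $L^n$ norm at most $C\delta\sqrt{n/a}\,\max_i\|w_i\|_{L^n}$.

Given $P'$ and the eigenvalues, apply (9) to Haar measure in each eigenspace. The fluctuations of $\sqrt N(E_-)_{ij}$ and $\sqrt N(E_+)_{ij}$ have conditional $L^n$ norms at most $C\sqrt n\,w_i$ and $C\sqrt{na}$, respectively. Their conditional means are $\sqrt NP'_{ij}$ and $\sqrt N(\mathbb 1-P')_{ij}$, multiplied by averages of $aN$ and $(1-a)N$ independent centered variables of size $O(\sqrt a)$. By Hoeffding's inequality these means obey the same bounds. Altogether,

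$$\|X_{ij}-\mathbb EX_{ij}\|_{L^n}\le C(\delta+\sqrt a)\Big(\sqrt n+\frac n{\sqrt{aN}}\Big). \tag{25}$$

By (24) and (25), $\max_i|X_{ii}|\le N^{1/4}$ with probability tending to one. Thus $\mathbb Q(\mathcal S)\to1$ for the event in (15), with $m=0$ and a suitable $\eta$. These estimates also bound every fixed exponential moment of $X_e$ for large $N$. With (20) and the Cauchy–Schwarz inequality, they give

$$\mathbb E_{\mathbb Q}\sum_e\Delta(X_e)\le C_\lambda L(a+\delta^2)M.$$

Now use (15), (16) and (23), with $F=M\chi_p-\sum_e\Delta(X_e)$. Let $\rho$ approach the minimizer. Lemma 4 gives $\Phi_0(1-a)\le\Phi_0(c)+C\alpha$, and (22) follows.

The choice $\delta=\sqrt\alpha$ proves (5). Comparing (5) with (21) at $t=2\alpha\ln(1/\alpha)$ shows that, for small $\alpha$, we have $\sum_e\Delta(X_e)<tM$ with conditional probability tending to one. Under strict convexity, $\Delta$ is bounded below by a positive constant outside the $\eta$-neighborhood of $\pm1$. This proves the last assertion. ∎

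**Proof of Corollary 3.** Here $V''-1=12gx^2\le12ge^{|x|}$. So Theorem 1 applies when $1-c\ge12g/\epsilon_0$.

The maximizer of $xp(x)$ satisfies $\sigma^2+4g\sigma^4=1$. After rescaling by $\sigma$,

$$\Delta(x)=g\sigma^4(x^2-1)^2,\qquad\chi_p=-\ln\int e^{-\Delta}\,d\gamma_1=2g+O(g^2).$$

Thus (20) holds with $\lambda=1$ and $L=Cg$. Estimate (22) becomes

$$\Phi^+(c)-\Phi_0(c)\le-g+Cg(g+\alpha+\delta^2)+\alpha\ln(1/\delta)+C\alpha.$$

Fix a small absolute $\delta$. The right side is then at most $-g/2$ when $g$ and $\alpha/g$ are small enough. Finally, $\Phi^\pm$ agree with the analytic function $\Phi_0$ on an open subinterval of $(1/2,1)$ but not on all of it, so they are not analytic. ∎

Several questions remain. In the crystalline regime, (5) determines the upper and lower rates to within $O(\alpha\ln(1/\alpha))$, but we have not shown that they coincide. Corollary 3 locates the end of the universal phase up to a constant factor and does not give the order of the transition. It would also be interesting to remove the convexity assumption in Theorem 2. Our argument suggests that this amounts to a question in design theory: which distributions can arise as the entry distribution of a projection of small proportional rank?

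**References**

[1] M. L. Mehta, *Random Matrices* (Academic Press, 1991).

[2] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

[3] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[4] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. **103**, 220603 (2009), arXiv:0910.0775; Phys. Rev. E **83**, 041105 (2011).

[5] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997). See also G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Sec. 2.6.

[6] I. Pérez Castillo, arXiv:1407.3155; arXiv:1410.4127.

[7] N. S. Witte and P. J. Forrester, arXiv:1110.0119.

[8] C. Charlier, Int. Math. Res. Not. **2019**, 7515 (2019).

[9] A. Nikeghbali, arXiv:2612.45702.

[10] B. Landon and P. Sosoe, arXiv:1811.05915.

[11] H. Döring and P. Eichelsbacher, arXiv:1104.0221.

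[12] C. Bordenave and P. Caputo, Ann. Probab. **42**, 2454 (2014).

[13] F. Augeri, *Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices*, Adv. Math. (2025).

[14] *Formal large deviation principle for sub-Gaussian Wigner matrices*, arXiv:2612.48245.

[15] B. Collins, A. Guionnet and E. Maurel-Segala, Adv. Math. **222**, 172 (2009).

[16] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[17] R. Latała, Proc. Amer. Math. Soc. **133**, 1273 (2005).

[18] E. Marinari, G. Parisi and F. Ritort, J. Phys. A **27**, 7647 (1994).

[19] P. Wocjan and T. Beth, Quantum Inf. Comput. **5**, 93 (2005).

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[21] S. Aida and D. Stroock, Math. Res. Lett. **1**, 75 (1994).

[22] R. E. A. C. Paley, J. Math. and Phys. **12**, 311 (1933).

[23] S. Chowla, P. Erdős and E. G. Straus, Canad. J. Math. **12**, 204 (1960).
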